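\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\overline P}

\title{A Short Convergence Proof for\\ Dual Stochastic Natural Gradient Descent\\
\small{multiplicative updates and a perplexity supermartingale}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual stochastic natural gradient descent (DSNGD) is an algorithm for multinomial logistic regression due to S\'anchez-L\'opez and Cerquides. Their main theorem says that, for discrete features, it converges almost surely to the optimum. They prove it by deriving a general criterion from the Robbins--Siegmund theorem and checking its hypotheses through matrix calculations.

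We give a direct proof of about one page. It shows that (i) a DSNGD step multiplies the model probabilities by explicit factors, and (ii) the perplexity of each conditional distribution is then a positive supermartingale, once rescaled. The proof computes no gradient or Hessian of the risk and invokes no stochastic approximation theorem. It also covers data distributions for which the risk has no minimizer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multinomial logistic regression (MLR) models the distribution of a class $y$ given features $x$. Its parameters are often fitted from a stream of observations by stochastic gradient descent on the log-loss. Amari's natural gradient \cite{amari} adapts the steps to the Fisher metric, at the price of solving a linear system whose matrix may degenerate along the way.

S\'anchez-L\'opez and Cerquides \cite{dsngd} designed DSNGD to avoid that price. It differentiates in the expectation parametrization, at a point supplied by an auxiliary convergent sequence. Their main result \cite[Theorem 5]{dsngd} is that DSNGD converges almost surely to the optimum when the features take finitely many values. Its proof is long for two reasons:
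\begin{enumerate}
\item[i)] the step and the gradient of the risk are computed block by block in coordinates, and the sign of their expected inner product appears only after terms from different blocks cancel;
\item[ii)] convergence is obtained from a general criterion, which has to be proved first and which asks for further bounds on the Hessian and on second moments.
\end{enumerate}

The aim of this paper is to remove both. For i), we observe that the vector which reads a log-odds ratio off the natural parameter is also the direction in which the expectation parameter moves when mass is transferred between two cells. This gives the effect of a step on the probabilities at once. For ii), we follow the perplexity, which is the exponential of the cross-entropy. In one step it is multiplied by an average of exponentials, so a single scalar inequality for $e^w$ produces a positive supermartingale.

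Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:dsngd} recalls the algorithm. Sections~\ref{sec:mult} and~\ref{sec:conv} deal with i) and ii) respectively. The appendix concerns the sharpness of the statement and plays no part in the convergence proof.

\section{Related work}\label{sec:related}

\subsection{Convergence through general criteria}

The criterion used in \cite{dsngd} is Theorem 4 of that paper. It extends a result of Sunehag et al.\ \cite{sunehag} and rests on the Robbins--Siegmund theorem \cite{rs}. Its central hypothesis is that the mean step makes an acute angle with the direction of steepest descent, a condition that goes back to Polyak and Tsypkin \cite{pt}. Later general criteria include those of \cite{proofs} and \cite{kv}; see also the thesis \cite{thesis}. We know of no earlier proof for DSNGD that avoids checking such a criterion.

Two ingredients of the original argument survive here. The decrease in equation~\eqref{eq:drift} below is, feature by feature and up to a constant factor, the sum of squares found in \cite[Section 5.2]{dsngd}. The closing step, in which a divergent sum of learning rates identifies the limit, is classical and is used there too.

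\subsection{Multiplicative updates}

Natural gradient steps for a table of softmax probabilities are known to be multiplicative weights updates. The best known instance is Kakade's natural policy gradient \cite{kakade}, \cite[Lemma 15]{akl}, and the underlying duality is described in \cite{rm}. Proposition~\ref{prop:mult} is the corresponding fact for DSNGD, where the metric is evaluated away from the current iterate. The formula for the change in cross-entropy under a multiplicative update is standard in online learning \cite{kw,fs}.

\subsection{Exponential supermartingales}

Bounding exponential moments one step at a time is a classical method, associated with Ville \cite{ville} and Hoeffding \cite{hoeffding}. In stochastic approximation, exponentials of Lyapunov functions are used to obtain concentration bounds \cite[Section 5.3.2]{cm}. We use the device because the exponential of the log-loss has a simpler recursion than the log-loss itself. The only convergence theorem our proof needs is the following one \cite[Chapter 11]{williams}.

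\begin{theorem}[Doob]\label{thm:doob}
A nonnegative supermartingale converges almost surely to a finite limit.
\end{theorem}

\section{Dual Stochastic Natural Gradient Descent}\label{sec:dsngd}

This section recalls the discrete setting of \cite{dsngd}, in the canonical parametrization.

\subsection{The joint distribution and its two parametrizations}

Let $\X=\{1,\dots,m\}$ and $\Y=\{1,\dots,s\}$, and call a pair $z=(x,y)$ a \emph{cell}. Let $S(1),\dots,S(s-1)$ and $T(1),\dots,T(m-1)$ be the standard bases of $\R^{s-1}$ and $\R^{m-1}$, and set $S(s)=0$ and $T(m)=0$. The natural parameter is $\eta=(\alpha,\beta_1,\dots,\beta_s)\in\R^k$, where $k=ms-1$. The statistic $\phi(x,y)\in\R^k$ and the model are defined by
\begin{equation}\label{eq:model}
\phi(x,y)^\intercal\eta=S(y)^\intercal\alpha+T(x)^\intercal\beta_y,
\qquad
P_\eta(x,y)\propto\exp\bigl(\phi(x,y)^\intercal\eta\bigr).
\end{equation}
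Every positive distribution $P$ on the cells has this form: take $\alpha_y=\log\frac{P(m,y)}{P(m,s)}$ and $\beta_{y,x}=\log\frac{P(x,y)}{P(m,y)}$.

The expectation parameter of $P_\zeta$ is
\begin{equation}\label{eq:dual}
\zeta^*=\sum_z P_\zeta(z)\,\phi(z).
\end{equation}
Its entries are the marginals $P_\zeta(y)$ for $y<s$ and the probabilities $P_\zeta(x,y)$ for $x<m$. They determine $P_\zeta$, and we write $\nabla_{\zeta^*}$ for the gradient in these coordinates.

\subsection{DSNGD definition}

Let $\Pb$ be any distribution on the cells. The function to be minimized is the risk
\[
\LL(\eta)=-\sum_{x,y}\Pb(x,y)\log P_\eta(y\mid x).
\]
Let $(\F_t)_{t\ge0}$ be a filtration, and write $\E_t$ for expectation given $\F_t$. The observation $(x_t,y_t)$ has law $\Pb$, is independent of $\F_t$ and is $\F_{t+1}$-measurable. In \cite{dsngd}, $\F_t$ is generated by the observations before time $t$.

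\begin{definition}[DSNGD update]
Given $\eta_0\in\R^k$, learning rates $\gamma_t>0$ and $\F_t$-measurable points $\zeta_t\in\R^k$, set
\begin{equation}\label{eq:update}
\eta_{t+1}=\eta_t+\gamma_t\sum_{y}\bigl(\one_{y=y_t}-P_{\eta_t}(y\mid x_t)\bigr)\,
\nabla_{\zeta^*}\log P_\zeta(x_t,y)\Big|_{\zeta=\zeta_t}.
\end{equation}
\end{definition}

This is Definition 1 of \cite{dsngd} with the matrix product written as a sum. That definition also requires $\zeta_t$ to converge, which we keep as a hypothesis of Theorem~\ref{thm:main}.

\section{Discrete DSNGD as a multiplicative update}\label{sec:mult}

\begin{proposition}\label{prop:mult}
The iterates satisfy $P_{\eta_{t+1}}(z)\propto P_{\eta_t}(z)\,e^{d_t(z)}$, where
\begin{equation}\label{eq:d}
d_t(x,y)=\gamma_t\,\one_{x=x_t}\,\frac{\one_{y=y_t}-P_{\eta_t}(y\mid x)}{P_{\zeta_t}(x,y)}.
\end{equation}
\end{proposition}

\begin{proof}
Starting from $P_\zeta$, transfer a small mass $\tau$ from a cell $z'$ to a cell $z$. The distribution stays positive, hence in the model, and by \eqref{eq:dual} its expectation parameter moves by $\tau(\phi(z)-\phi(z'))$. Differentiating at $\tau=0$ gives, for every cell $c$,
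\[
(\phi(z)-\phi(z'))^\intercal\,\nabla_{\zeta^*}\log P_\zeta(c)=\frac{\one_{c=z}-\one_{c=z'}}{P_\zeta(c)}.
\]
Inserting this in \eqref{eq:update} yields
\begin{equation}\label{eq:odds}
(\phi(z)-\phi(z'))^\intercal(\eta_{t+1}-\eta_t)=d_t(z)-d_t(z').
\end{equation}
By \eqref{eq:model}, the left side is the change in $\log\bigl(P_\eta(z)/P_\eta(z')\bigr)$.
\end{proof}

\section{Discrete DSNGD convergence}\label{sec:conv}

\subsection{One step of the perplexity}\label{sec:step}

Fix $x$ with $\Pb(x)>0$. Write $p=\Pb(\cdot\mid x)$, $q_t=P_{\eta_t}(\cdot\mid x)$ and $d_t=d_t(x,\cdot)$, which are vectors in $\R^s$. The cross-entropy
\[
H(q)=-\sum_{y:\,p(y)>0}p(y)\log q(y)
\]
is continuous from the closed probability simplex to $[0,\infty]$. Its only minimizer is $p$ (Gibbs' inequality, a consequence of $\log u\le u-1$). The perplexity is $e^{H(q)}$. Define the nonnegative $\F_t$-measurable quantities
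\[
a_t=\gamma_t\Pb(x)\|q_t-p\|^2,\qquad
b_t=\frac{2\gamma_t}{\min_y P_{\zeta_t}(x,y)},\qquad
\epsilon_t=e^{b_t}-1-b_t,
\]
where the norm is Euclidean.

\begin{proposition}\label{prop:step}
For every $t$, we have $\E_t\,e^{H(q_{t+1})}\le e^{H(q_t)-a_t+\epsilon_t}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:mult}, $q_{t+1}(y)=q_t(y)e^{d_t(y)}/Z_t$ with $Z_t=\sum_y q_t(y)e^{d_t(y)}$. Thus $H(q_{t+1})-H(q_t)=\log Z_t-p^\intercal d_t$, and
\begin{equation}\label{eq:ratio}
e^{H(q_{t+1})-H(q_t)}=\sum_y q_t(y)\,e^{d_t(y)-p^\intercal d_t}\le 1+(q_t-p)^\intercal d_t+\epsilon_t.
\end{equation}
The inequality holds because each exponent $w=d_t(y)-p^\intercal d_t$ has $|w|\le b_t$, so that $e^w\le1+w+\epsilon_t$ by the power series. Averaging \eqref{eq:d} over $(x_t,y_t)$ and using $P_{\zeta_t}\le 1$,
\begin{equation}\label{eq:drift}
(q_t-p)^\intercal\,\E_t d_t=-\gamma_t\Pb(x)\sum_y\frac{(q_t(y)-p(y))^2}{P_{\zeta_t}(x,y)}\le-a_t.
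\end{equation}
So the conditional expectation of \eqref{eq:ratio} is at most $1-a_t+\epsilon_t\le e^{-a_t+\epsilon_t}$.
\end{proof}

\subsection{Proving convergence}\label{sec:proof}

\begin{theorem}[Theorem 5 in \cite{dsngd}]\label{thm:main}
Assume that $\sum_t\gamma_t=\infty$, that $\sum_t\gamma_t^2<\infty$, and that $(\zeta_t)$ is almost surely convergent, or just almost surely bounded. Then DSNGD converges almost surely to the optimum. That is, with probability one:
\begin{enumerate}
\item[(a)] $P_{\eta_t}(\cdot\mid x)\to\Pb(\cdot\mid x)$ for every $x$ with $\Pb(x)>0$;
\item[(b)] $\LL(\eta_t)\to\inf\LL$;
\item[(c)] if $\LL$ has minimizers, the distance from $\eta_t$ to the set of minimizers tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ as in Section~\ref{sec:step}. By Proposition~\ref{prop:step},
\[
M_t=\exp\Bigl(H(q_t)+\sum_{i<t}a_i-\sum_{i<t}\epsilon_i\Bigr)
\]
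satisfies $\E_tM_{t+1}\le M_t$, and $M_0$ is a constant. By Theorem~\ref{thm:doob}, $M_t$ has a finite limit almost surely. Fix an outcome for which this holds and $(\zeta_t)$ is bounded.

The probabilities $P_{\zeta_t}(x,y)$ are then bounded away from zero, so $\epsilon_t=O(\gamma_t^2)$ is summable. Hence the nonnegative sequence $H(q_t)+\sum_{i<t}a_i$ has a finite limit. Since $H\ge0$ and $a_i\ge0$, it follows that $\sum_t a_t<\infty$ and that $H(q_t)$ converges. As $\sum_t\gamma_t=\infty$, the first fact forces $q_t\to p$ along a subsequence, so the limit of $H(q_t)$ is $H(p)$. Every limit point of $(q_t)$ in the compact simplex therefore minimizes $H$ and equals $p$. This proves (a).

The risk is the average of these cross-entropies with weights $\Pb(x)$. Each of them tends to its minimum over the simplex, which proves (b).

For (c), the same decomposition shows that the minimizers of $\LL$ are the parameters with $P_\eta(\cdot\mid x)=\Pb(\cdot\mid x)$ whenever $\Pb(x)>0$. Let $\overline\eta$ be one of them. Let $A$ be the linear map that sends $\eta$ to the log-odds $\log\bigl(P_\eta(y\mid x)/P_\eta(s\mid x)\bigr)$ for these $x$ and all $y$. The set of minimizers is $\overline\eta+\ker A$, and $A(\eta_t-\overline\eta)\to0$ by (a).
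\end{proof}

\subsection{The meaning of the optimum}

In \cite[Section 3.3]{dsngd} the solution is identified with the best fitting conditional distributions, as in (a). The conclusion reached by the proof in \cite[Appendix F]{dsngd} is (b). That paper takes the existence of a minimizer for granted, whereas (a) and (b) do not need one.

The general criterion of \cite{dsngd} is phrased as $\eta_t\to\overline\eta$ for a unique minimizer $\overline\eta$, and (c) gives exactly this when the minimizer is unique. For $m\ge2$, however, it never is: adding one vector to all the $\beta_y$ changes no conditional distribution. One may still ask whether $\eta_t$ settles on some minimizer. The next result, proved in Appendix~\ref{app:param}, shows that this conclusion cannot be added to Theorem~\ref{thm:main} without a further hypothesis.

\begin{proposition}\label{prop:param}
Consider runs of DSNGD in which $\sum_t\gamma_t=\infty$, $\sum_t\gamma_t^2<\infty$, $\LL$ has a minimizer, and $\zeta_t$ converges almost surely to a limit $\zeta$.
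\begin{enumerate}
\item[(a)] If $\sum_t\gamma_t\|P_{\zeta_t}-P_\zeta\|^2<\infty$ almost surely, then $\eta_t$ converges almost surely to a (random) minimizer.
\item[(b)] Without this extra condition, it can happen that $\|\eta_t\|\to\infty$ almost surely.
\end{enumerate}
\end{proposition}

Part (a) covers the two choices of $\zeta_t$ suggested in \cite{dsngd}. One is a constant sequence. The other, for positive $\Pb$, is the table of observed frequencies with a positive pseudocount in each cell. For that choice $\E\|P_{\zeta_t}-\Pb\|^2=O(1/t)$, and $\sum_{t\ge1}\gamma_t/t<\infty$ by the Cauchy--Schwarz inequality.

\section{Conclusion and future work}

The convergence of discrete DSNGD follows from the multiplicative form of its update and one positive supermartingale. The table shows what takes the place of each part of the original proof.

\begin{center}
\begin{tabular}{p{0.53\textwidth}p{0.37\textwidth}}
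\hline
In \cite{dsngd} & Here\\
\hline
Block Jacobians (Propositions 3 and 5, Appendices C and D) & one directional derivative\\
Gradient of the risk and condition C.3 (Appendix B, Section 5.2) & equation \eqref{eq:drift}\\
Hessian and second moment bounds (Appendices G and H) & equation \eqref{eq:ratio}\\
General criterion and Robbins--Siegmund (Theorem 4, Appendix F) & Doob's theorem applied to $M_t$\\
\hline
\end{tabular}
\end{center}

The general criterion is bypassed here, not reproved. Boundedness of $(\zeta_t)$ was used only to obtain $\sum_t b_t^2<\infty$, so the auxiliary distributions may even approach the boundary of the simplex, provided they do so slowly. The bound on $(\zeta_t)$ may also be random, and no stopping time is needed because $M_t$ is positive by construction.

Proposition~\ref{prop:mult} depends on the model containing every positive distribution on the cells. This fails for the continuous and mixed features that \cite{dsngd} leaves to future work, and we have not treated those cases.

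\appendix
\section{Proof of Proposition \ref{prop:param}}\label{app:param}

Let $u_t(z)=\sum_{i<t}d_i(z)$. Equations \eqref{eq:odds} and \eqref{eq:d} give
\begin{equation}\label{eq:two}
(\phi(z)-\phi(z'))^\intercal(\eta_t-\eta_0)=u_t(z)-u_t(z'),
\qquad
\sum_yP_{\zeta_t}(x,y)\,d_t(x,y)=0.
\end{equation}
We also use the fact that a martingale bounded in $L^2$ converges almost surely \cite[Chapter 12]{williams}.

\begin{proof}[Proof of (a)]
The vectors $\phi(z)-\phi(z')$ span $\R^k$, so it suffices to show that $u_t(x,\cdot)$ converges for each $x$. If $\Pb(x)=0$, it vanishes almost surely. Otherwise, use the notation of Section~\ref{sec:step}. The vector $p$ is positive because $\LL$ has a minimizer, so the differences $u_t(x,y)-u_t(x,y')$ converge by Theorem~\ref{thm:main}(a). It remains to show that $\sum_yP_\zeta(x,y)u_t(x,y)$ converges.

The terms of the series $\sum_t\bigl(d_t(y)-\E_td_t(y)\bigr)$ are martingale differences bounded by $b_t$. Keeping only those with $\sum_{i\le t}b_i^2\le N$ gives a martingale bounded in $L^2$. Almost surely, all terms are kept for some integer $N$, so the series converges almost surely. For the remaining part, since $\sum_y(p(y)-q_t(y))=0$,
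\[
\sum_yP_\zeta(x,y)\,\E_td_t(y)=\gamma_t\Pb(x)\sum_y\Bigl(\frac{P_\zeta(x,y)}{P_{\zeta_t}(x,y)}-1\Bigr)\bigl(p(y)-q_t(y)\bigr).
\]
On almost every outcome this is $O\bigl(\gamma_t\|P_{\zeta_t}-P_\zeta\|^2+a_t\bigr)$. It is summable by the hypothesis and the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of (b)]
Take $m=s=2$, $\Pb$ uniform and $\eta_0=0$. For $\F_t$-measurable numbers $\kappa_t\in(-1,1)$, let
\[
P_{\zeta_t}(1,\cdot)=\tfrac14(1+\kappa_t,\,1-\kappa_t),\qquad P_{\zeta_t}(2,\cdot)=\tfrac14(1,1).
\]
Put $\Delta_t=u_t(1,1)-u_t(1,2)$, which is the log-odds at $x=1$, and $V_t=u_t(1,1)+u_t(1,2)$. By \eqref{eq:two}, $u_t(2,1)+u_t(2,2)=0$, so $V_t$ is a fixed linear function of $\eta_t$. Also by \eqref{eq:two},
\begin{equation}\label{eq:V}
V_{t+1}-V_t=-\kappa_t(\Delta_{t+1}-\Delta_t).
\end{equation}

We choose deterministic times $0=t_3<t_4<\cdots$ inductively. At time $t_n$, use $\gamma_{t_n}=1/n$ and $\kappa_{t_n}=0$. For $t_n<t<t_{n+1}$, use
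\[
\gamma_t=1/t,\qquad \kappa_t=\operatorname{sign}(\Delta_{t_n+1})/\log n.
\]
If this last rule were kept forever, Theorem~\ref{thm:main} would give $\Delta_t\to0$ almost surely. So we can choose $t_{n+1}>t_n$ such that $|\Delta_{t_{n+1}}|>2^{-n}$ has probability at most $2^{-n}$. The resulting run has $\sum_t\gamma_t=\infty$, $\sum_t\gamma_t^2<\infty$ and $\zeta_t\to0$.

By the Borel--Cantelli lemma, $\sum_n|\Delta_{t_n}|<\infty$ almost surely, and in particular $P_{\eta_{t_n}}(1\mid1)\to\frac12$. For large $n$ with $x_{t_n}=1$, equation \eqref{eq:d} then gives
\[
|\Delta_{t_n+1}-\Delta_{t_n}|=\frac8n\,\bigl|\one_{y_{t_n}=1}-P_{\eta_{t_n}}(1\mid 1)\bigr|\ge\frac1n.
\]
Summing \eqref{eq:V} over $t_n\le t<t_{n+1}$, we obtain for all large $n$
\[
V_{t_{n+1}}-V_{t_n}\ge\frac{|\Delta_{t_n+1}|-|\Delta_{t_{n+1}}|}{\log n}
\ge\frac{\one_{x_{t_n}=1}}{n\log n}-|\Delta_{t_n}|-|\Delta_{t_{n+1}}|.
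\]
The partial sums of $\sum_n(\one_{x_{t_n}=1}-\frac12)/(n\log n)$ form a martingale bounded in $L^2$, while $\sum_n1/(n\log n)=\infty$. Hence $V_{t_n}\to\infty$ almost surely. Finally, Theorem~\ref{thm:main} applies to the whole run, so $\Delta_t\to0$. For $t_n<t\le t_{n+1}$, equation \eqref{eq:V} gives $|V_t-V_{t_n}|\le|\Delta_t-\Delta_{t_n+1}|$, which tends to $0$. Thus $V_t\to\infty$, and so $\|\eta_t\|\to\infty$.
\end{proof}

\end{document}
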